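# Achieving Path Frequencies with the Back Button Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feuerverger and Rosenthal (2002) showed that a user with a back button can achieve essentially any limiting distribution on the pages of a finite Markov chain. We ask how far this extends to the frequencies of $k$ consecutive pages. For $k=2$, the achievable targets form a polytope described by a small linear program. For $k=3$, they need not form a semialgebraic set, and recognising them is #P-hard when the chain is part of the input. For each $k\ge4$, we construct a single finite directed graph for whose simple random walk no algorithm can recognise the achievable rational targets. The same holds, for all large $k$, for every finite irreducible chain with rational transition probabilities, no self-loops and no deterministic transitions. By contrast, for rational data the distance from a target to the achievable set is always computable.

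## 1. Introduction.

Fagin et al. (2001) model Web browsing by a Markov chain with a history stack, and compute its limiting distribution when the probabilities of going back are given. Feuerverger and Rosenthal (2002, 2004) turn this into a control problem. Their user may pause, go back, or follow a random link, and wishes to spend a prescribed fraction of time at each page. Their BACKMET algorithm achieves every positive target on a finite state space, provided its auxiliary Metropolis chain is irreducible.

Time spent at single pages is the coarsest statistic of a browsing log. In this paper, the user instead prescribes the limiting frequency of every string of $k$ consecutive pages. Some targets are now plainly impossible, so the natural hope is for a criterion that identifies the possible ones. If the history stack had bounded depth, the theory of finite Markov decision processes would supply such a criterion for every $k$ (Derman, 1970).

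We shall see that a simple criterion exists for pairs (Proposition 2), and that the problem is already hard for triples (Theorem 4). Our main result (Theorem 7) is that for $k\ge4$ there is no computable criterion, even for one fixed simple random walk. We then show (Theorem 8) that, for large $k$, the same is true of every irreducible rational chain in which each page has at least two links and none to itself. Simple random walk on a triangle is an example. These results concern exact achievability, and necessarily so, since the approximate problem is decidable (Theorem 9).

The closest earlier lower bound is that of Etessami and Yannakakis (2015), who prove that optimal termination probabilities of multi-exit recursive Markov decision processes can be neither computed nor approximated. Their controller writes a word on the stack, and a probabilistic automaton reads it as the stack unwinds. We borrow this two-phase pattern. The back button, however, passes no information down the stack. Backoff processes belong to the *one-exit* class (Etessami and Yannakakis, 2009), where the basic control problems are decidable (Etessami, Wojtczak and Yannakakis, 2008; Etessami and Yannakakis, 2015). Moreover, our chain is fixed and our user is unconstrained. Both the input to the computation and the rules of play must therefore be carried by one fully specified rational target.

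Our proof encodes integers as the points where a convex set touches a parabola, a device used for graph densities by Hatami and Norine (2011). We also check each step of a counter machine in a side branch, as is usual for counter games (e.g. Niskanen, Potapov and Reichert, 2016).

## 2. Formal Definitions.

Let $P=(p(x,y))$ be an irreducible Markov chain on a finite set $\mathcal X$ of *pages*. A *link* is a pair $(x,y)$ with $p(x,y)>0$. The history stack initially holds one page, and $X_t$ is its top page at time $t$. At each time the user makes one of three moves:

(i) *Pause*, leaving the stack unchanged.

(ii) Go *back*, removing the top page. This requires at least two pages on the stack.

(iii) Go *forward*, adding a page drawn from $p(X_t,\cdot)$.

A *strategy* may use the entire past and private randomness. A *window* is a string $(X_t,\ldots,X_{t+k-1})$. A probability vector $F$ on $\mathcal X^k$ is *achievable* if some strategy satisfies

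$$\lim_{n\to\infty}\frac1n\sum_{t<n}\mathbf P\big((X_t,\ldots,X_{t+k-1})=w\big)=F(w),\qquad w\in\mathcal X^k. \tag{1}$$

Write $K_k(P)$ for the set of achievable $F$. It is convex, since the user may choose between strategies at random. Distances are in $\ell^1$, and $F(h)=\sum_wF(w)h(w)$.

**Lemma 1.** *The set $K_k(P)$ is closed and does not depend on the starting page. Each of its points is, under some strategy, the almost sure limit of the empirical window frequencies.*

**Proof.** Let $F$ be a limit of targets, each achievable from some starting page. For each $j$, choose a page $x_j$, a strategy $\sigma_j$ and a horizon $n_j\ge j$ for which the average in (1) is within $1/j$ of $F$. In a *stage of type $j$*, go forward until $x_j$ appears. Then run $\sigma_j$ for $n_j+k-1$ moves, treating $x_j$ as the bottom of the stack.

Give the $i$-th stage type $j(i)$, where $j(i)\to\infty$ so slowly that $n_{j(i)}=O(i^{1/4})$. Hitting times have bounded second moments. By the strong law for martingale differences, the window counts and duration of the first $i$ stages differ from the sums of their conditional means by $o(i)$, almost surely. For a stage of type $j$, these means are $n_j(F+o(1))$ and $n_j(1+o(1))$. Windows that straddle stages are negligible, and the $i$-th stage has length $o(i)$ almost surely. So the empirical frequencies converge to $F$ almost surely, and hence in mean. ∎

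## 3. Pairs of Pages.

We begin with the elementary case.

**Proposition 2.** *A probability vector $F$ on $\mathcal X^2$ is achievable if and only if its two marginals agree and there are non-negative $u(x)$, $z(x)$, $b(x,y)$ with*

$$b(x,y)\le u(x)p(x,y),\qquad F(x,y)=u(x)p(x,y)+b(y,x)+z(x)\mathbf 1_{x=y}. \tag{2}$$

*Hence $K_2(P)$ is a polytope, and for rational $P$ and $F$ membership can be tested in polynomial time.*

**Proof.** Suppose $F$ is achieved. Along a suitable subsequence of times, let $u(x)$, $z(x)$ and $b(x,y)$ be the limiting expected frequencies of forward moves from $x$, pauses at $x$, and back moves from $y$ to $x$. Each such back move cancels an earlier forward move from $x$ to $y$. This gives (2), and the marginals clearly agree.

Conversely, assume first that $b(x,y)<u(x)p(x,y)$ on every link. At $x$, pause with probability $z(x)/(u(x)+z(x))$. Otherwise go forward, to $y$ say, and then go back with probability $b(x,y)/(u(x)p(x,y))$. Repeat this procedure from the resulting page.

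The pages at which the procedure restarts form an irreducible chain. Equality of the marginals says that $u(x)p(x,y)-b(x,y)$ is a circulation, so $u+z$ is a stationary measure for this chain. The ergodic theorem gives pair frequencies $F$.

In general, mix $(u,z,b)$ with a small multiple of $(\pi,0,0)$, where $\pi$ is stationary for $P$, and apply Lemma 1. ∎

Taking $u=\epsilon\pi$, $b=0$ and $z=f-\epsilon\pi$ recovers the achievability of every positive target $f$ on single pages. Like BACKMET, the strategy above goes back only immediately after going forward. For longer windows, the deeper part of the stack matters.

## 4. How a Target Enforces a Rule.

Call $P$ *oriented* if $p(x,y)p(y,x)=0$ for all $x,y$, including $x=y$. Then two consecutive pages reveal which move was made. Fix a home page $o$, and start there. A *round* runs from one visit to $o$ to the next.

A *rule* specifies a non-empty set of allowed moves as a function of the last $k-1$ pages. A disallowed move is a *violation*, and a window is *illegal* if its last move is a violation. We require that only the forward move be allowed at $o$. We also require that, until the first violation in a round, the allowed moves not depend on pages preceding that round. A *legal strategy* is a strategy for one round that obeys the rule.

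A target that vanishes on illegal windows still permits violations at density zero. The next lemma shows when these do not matter.

**Lemma 3.** *Let $P$ be oriented, and let $h:\mathcal X^k\to\mathbf R$ vanish on windows having $o$ in an interior position. Suppose that:*

*(a) every violation-free stretch within a round contains at most a fixed number of windows with $h\ne0$;*

*(b) under every legal strategy, the sum of $h$ over the windows lying in the round has expectation at most $0$.*

*Then $F(h)\le0$ for every $F\in K_k(P)$ that vanishes on illegal windows.*

**Proof.** Take a strategy achieving $F$. The number $J_n$ of violations by time $n$ satisfies $\mathbf EJ_n=o(n)$.

For each round begun before time $n$, let $Y$ be the sum of $h$ over its windows completed by time $n$. Form a copy of the round that agrees with it until just before its first violation, or until time $n$, and thereafter uses allowed moves. Let $Y'$ be the sum of $h$ over the whole copy. By (b), $Y'$ has non-positive expectation given the past at the start of the round.

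We have $Y=Y'$ if the round is complete and has no violation. Otherwise, (a) gives $|Y-Y'|\le C(j+1)$, where $j$ counts its violations and $C$ is a constant. At most one round is incomplete, so

$$\mathbf E\sum Y\le C(2\,\mathbf EJ_n+1)=o(n).$$

The left side equals $nF(h)+o(n)$. ∎

## 5. Triples of Pages.

Let $\mathcal B_q$ be the polytope of vectors

$$\big(\mathbf E[g(x)],\ \mathbf E[g(x)x_1],\ \ldots,\ \mathbf E[g(x)x_q]\big),$$

where $x$ is uniform on $\{0,1\}^q$ and $g:\{0,1\}^q\to[0,1]$. Up to a linear change of coordinates, this is the polytope of Chow parameters. Gopalan, Nisan and Roughgarden (2015) prove that testing membership in it is #P-hard under Turing reductions.

**Theorem 4.** *(a) There is a chain on four pages for which $K_3(P)$ is not semialgebraic.*

*(b) Given a strongly connected directed graph and a rational $F$, it is #P-hard under Turing reductions to decide whether $F\in K_3(P)$ for the simple random walk $P$.*

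**Proof.** (a) Take simple random walk with links $o\to a\to b\to c$, $c\to a$ and $c\to o$. A *break* is a pause, a back move from $o$, or a back move immediately after a forward move. Let $x(F)$ and $y(F)$ be the frequencies of breaks and of back moves. Both are linear in $F$. Put

$$\phi(t)=\max\{y(F):F\in K_3(P),\ x(F)\le t\}.$$

Divide the forward moves into maximal consecutive stretches, also ending a stretch whenever it reaches $o$. If any page of a stretch is later removed, then its last page is removed first. Either that page is $o$, so that its removal is a break, or the stretch was immediately followed by a break. Different stretches give different breaks.

The probability that a given move is preceded by $3L$ forward moves, none landing on $o$, is at most $2^{1-L}$. Therefore $y(F)\le3Lx(F)+2^{1-L}$ on $K_3(P)$.

Now consider the strategy that goes forward from $o$, and backs up all the way to $o$ if it reaches $a$ for the $(L+1)$-th time in the round. This happens with probability $2^{-L}$, and costs one break and $3L+1$ back moves. The mean length of a round is at most $14$. Hence

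$$\tfrac1{14}(3L+1)2^{-L}\le\phi(2^{-L})\le(3L+2)2^{-L}.$$

A positive semialgebraic function is asymptotic at $0$ to a constant times a power. So $\phi$ is not semialgebraic, and neither is $K_3(P)$.

(b) Take links $o\to u_1$ and $u_{q+1}\to o$, together with

$$u_i\to v_i^j\to w_i\to u_{i+1},\qquad 1\le i\le q,\quad j\in\{0,1\}.$$

Away from $o$, the rule is to go forward after a forward move and back after any other move, except that going back is also allowed at $u_{q+1}$.

A legal strategy amounts to a function $g$, the probability of turning back given the $q$ bits seen. Let $c\in\mathcal B_q$ be its vector. No triple contains two different pages $v_i^j$, so the expected counts of triples beginning in a round form an explicit affine function $N(c)$.

Given rational $c$, we may assume $0\le c_i\le c_0\le1$, so that $N(c)\ge0$. Normalise $N(c)$ to a probability vector $F_c$. If $c\in\mathcal B_q$, independent rounds achieve $F_c$.

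Otherwise, some affine function is positive at $c$ and non-positive on $\mathcal B_q$. The entries of $N(c)$ at $(o,u_1,v_1^0)$, $(w_q,u_{q+1},w_q)$ and $(w_i,v_i^1,u_i)$ are $1/2$, $c_0$ and $c_i$. So this affine function has the form $N(\cdot)(h)$, with $h$ supported on these triples. Violation-free stretches within a round have bounded length, so Lemma 3 shows that $F_c$ is not achievable. ∎

## 6. A Graph That Runs a Counter Machine.

Fix $k\ge4$. A rule can now distinguish two ways of retreating down the stack: a *fast* retreat by consecutive back moves, and a *slow* retreat that pauses at every page. We use their probabilities of success to store two counters.

A two-counter machine has finitely many instructions. Each one halts, or increments a counter and jumps, or tests a counter and jumps according to the result, decrementing the counter if it is positive. Thus an increment has one *branch*, and a test has a *zero branch* and a *decrement branch*. Fix a machine for which the set of $\nu$ such that it halts from counters $(\nu,0)$ is a complete recursively enumerable set (Minsky, 1967). Put $d_1=2$ and $d_2=3$.

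**The graph.** A *spacer* is a page with one link. There are $214$ *drains*, each linking only to $o$. A *filter of degree $d$* has one *onward* link and $d-1$ links to distinct drains, and is designated either fast or slow. The graph has the following further parts.

1. A stop page $s$ links to two pages $t_{\rm fast}$ and $t_{\rm slow}$, each of which links to $o$.

2. For each non-empty $S\subseteq\{1,2\}$, an *audit page* $U_S$ links to $s$ and to a drain. For each $i\in S$, it also links to its own slow filter of degree $d_i$, whose onward link leads through a spacer back to $U_S$.

3. Each instruction has a page, which links to a drain and to an entry page for each of its branches. The onward (or only) link of the entry page leads to that branch's *fork*. The fork has one link to the next instruction, one to an audit page, and all its others to distinct drains, as follows.

| Branch on counter $i$ | Entry page | Links of the fork | Audit page |
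|---|---|---|---|
| increment | fast filter of degree $d_i$ | $216/d_i^3$ | $U_{\{1,2\}}$ |
| decrement | slow filter of degree $d_i$ | $216$ | $U_{\{1,2\}}$ |
| zero | spacer | $216$ | $U_{\{3-i\}}$ |

4. With $I_0$ the page of the first instruction, there are paths
$$o\to a_1\to\cdots\to a_{k-2}\to r_j\to b_1\to\cdots\to b_{k-2}\to I_0,\qquad 1\le j\le m.$$
The number $m$ of *roots* $r_j$ will be chosen in Section 7.

Discard pages not reachable from $o$, and let $P$ be simple random walk on what remains. It is irreducible and oriented. Instruction pages and audit pages are called *selectors*.

**The rule.** At $o$, go forward. At any other page $y$, with previous page $x$, proceed as follows.

(R1) After a pause, go back.

(R2) After a forward move, use the first case that applies.

- If $x$ is a filter, $y$ is its onward page, and the move before was back, go back.
- At $t_{\rm fast}$ go back, and at $t_{\rm slow}$ pause.
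- Otherwise go forward. If $x$ is a selector, going back is also allowed.

(R3) After a back move, look at the move before it.

- If it was forward, go forward at a selector, pause at a slow filter, and otherwise go back.
- If it was back, go forward at a fast filter, and otherwise go back.
- If it was a pause, go forward at a slow filter, and otherwise pause.

This rule depends only on the last three pages. In words, a legal round begins with a *descent*. At a selector, the user may reject the link drawn and draw again. She has no other choices.

A descent that reaches a drain, and does not reject it, returns to $o$. One that accepts $s$ starts a fast or a slow *retreat*, each with probability $1/2$. When a retreat meets a filter of its own speed and of degree $d$, it makes one forward move. With probability $1/d$ it lands on the onward page, returns, and continues at the same speed. Otherwise it lands on a drain and the round ends. Filters of the other speed are passed freely.

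For a legal strategy $\sigma$ played from the first arrival at $I_0$, let $A(\sigma)$ and $B(\sigma)$ be the probabilities of retreating all the way to $o$, fast and slowly respectively. A *plan* is a legal strategy that, at each selector, chooses a link as a function of the path accepted so far, and redraws until that link appears. Put $M=1/215$.

**Lemma 5.** *Let $\zeta=2^{-\nu}$. If the machine does not halt from $(\nu,0)$, then some plan has $2A=M\zeta$ and $2B=M\zeta^2$. If it halts, then there is $\eta>0$ such that every legal strategy satisfies*

$$4\zeta A-2B\le M\zeta^2-\eta. \tag{3}$$

**Proof.** Consider paths from $I_0$ to $s$ that avoid $o$. Give each link a weight $\alpha$ for being passed in the descent and in a fast retreat, and a weight $\beta$ for the descent and a slow retreat:

| Link | $\alpha$ | $\beta$ | $\mu=\alpha^2/\beta$ | $R=\beta/\alpha$ |
|---|---|---|---|---|
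| from a selector or spacer | $1$ | $1$ | $1$ | $1$ |
| from a fork with $D$ links | $1/D$ | $1/D$ | $1/D$ | $1$ |
| onward from a fast filter | $d^{-2}$ | $d^{-1}$ | $d^{-3}$ | $d$ |
| onward from a slow filter | $d^{-1}$ | $d^{-2}$ | $1$ | $1/d$ |

Extend these weights multiplicatively to paths.

Let $\rho(\gamma)$ be the probability that the accepted path begins with $\gamma$, divided by the product of the transition probabilities of those links of $\gamma$ that leave non-selectors. Then $\rho=1$ on the trivial path. If $\gamma$ ends at a non-selector, $\rho(\gamma y)=\rho(\gamma)$ for each successor $y$. If it ends at a selector, $\sum_y\rho(\gamma y)\le\rho(\gamma)$. Call any non-negative $\rho$ with these properties a *weighting*.

Summing over paths that end at $s$, we have

$$2A=\sum\rho\alpha=\sum\rho\mu R,\qquad 2B=\sum\rho\beta=\sum\rho\mu R^2 .$$

With $Z=R/\zeta$ and $g(z)=1-(z-1)^2$, it follows that

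$$4\zeta A-2B=\zeta^2\sum_\gamma\rho(\gamma)\mu(\gamma)\,g(Z(\gamma)). \tag{4}$$

Along a path, $Z=2^{c_1}3^{c_2}$, where the integers $(c_1,c_2)$ start at $(\nu,0)$ and are changed as the chosen branches dictate. Each lap of an audit $U_S$ decrements some $c_i$ with $i\in S$.

Every branch has $\mu$-weight $\lambda=1/216$, both to its audit page and to the next instruction. Links within an audit have $\mu=1$. The paths to $s$ that pass exactly $j$ forks have total $\rho$-weight at most $1$, so

$$\sum\rho\mu\le\lambda+\lambda^2+\cdots=M.$$

Suppose the machine does not halt. Choose the correct branch at every instruction. In each audit, reduce both counters to zero and then choose $s$. This is possible because the counters are non-negative, and after a zero branch the tested counter is already zero. For this plan $\sum\rho\mu=M$, and $R=\zeta$ on every path used. This proves the first claim.

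For the second, let $V(y,Z)$ be the supremum of the sum in (4) over weightings of paths from $y$, when the initial value is $Z$. At an instruction page, $V\le M$. At an audit page,

$$V(U_S,Z)\le\max\{0,\ \sup g(Z')\}\le1,$$

where $Z'$ ranges over the values obtained from $Z$ by repeated division by the $d_i$ with $i\in S$. These values accumulate only at $0$. Hence $V(U_S,Z)<1$ unless one of them equals $1$.

If a branch of $I$ changes $Z$ to $Z'$, and has audit page $U$ and next instruction $I'$, give it the value

$$\lambda\big(V(U,Z')+V(I',Z')\big)\le\lambda(1+M)=M.$$

Then $V(I,Z)$ is at most the maximum of $0$ and the values of the branches of $I$.

At a configuration of the true computation, an incorrect branch has value less than $M$. Indeed, an incorrect zero branch leaves a positive counter that its audit cannot change, and an incorrect decrement produces a negative counter that no audit can raise. At a halting instruction $V=0$. If the machine halts, backward induction along its computation therefore gives $V(I_0,2^\nu)<M$. With (4), this proves (3). ∎

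## 7. How to Choose the Target.

Lemma 5 involves only two frequencies. A target must specify them all, and the others depend on the entire, possibly infinite, computation. The roots $r_2,\ldots,r_m$ will absorb these unknown quantities.

Consider a round that uses root $r_j$ and plan $\sigma$. Count the windows beginning in it before its final visit to $o$, completing them where necessary with the pages $a_1,\ldots,a_{k-2}$ that follow. The expected count vector has the form

$$N(\sigma)+E_j\big(A(\sigma),B(\sigma)\big). \tag{5}$$

Here $N(\sigma)$ counts the windows containing no root, and depends on neither $j$ nor $m$.

The pages within $k-1$ steps of a visit to $r_j$ are determined by whether that visit belongs to the descent, a fast retreat or a slow retreat. Hence

$$E_j(A,B)=E_j^0+AE_j^{\rm fast}+BE_j^{\rm slow}$$

for fixed non-negative integer vectors, whose total masses do not depend on $j$.

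Let $\mathcal C$ be the convex hull of the vectors $v(\sigma)=(N(\sigma),A(\sigma),B(\sigma))$ over all plans.

**Lemma 6.** *There is a rational point $v_0=(N_0,A_0,B_0)\in\mathcal C$, with $A_0,B_0>0$, such that for all sufficiently large $m$,*

$$\frac{mv_0-v}{m-1}\in\mathcal C\qquad\text{for every }v\in\mathcal C. \tag{6}$$

**Proof.** Every cycle avoiding $o$ contains a filter or a fork, which sends the descent to a drain with probability at least $1/2$. So the length of the accepted path has a geometric tail, uniformly over plans. Each of its pages takes bounded time, apart from a geometric number of redraws at selectors. Thus the length of a round has uniformly bounded second moment, and $\mathcal C$ is bounded.

Let $\sigma^L$ agree with $\sigma$ until the accepted path has length $L$, and choose the drain at the next selector. By the second moment bound, $v(\sigma^L)\to v(\sigma)$. Every cycle avoiding $o$ contains a selector, so under $\sigma^L$ the stack has bounded height. The round is then a finite absorbing Markov chain with rational transitions, and $v(\sigma^L)$ is rational.

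It follows that the rational points of $\mathcal C$ span its affine hull. Let $v_0$ be the barycentre of an affine basis chosen among them. It lies in the relative interior of $\mathcal C$. Since $A$ and $B$ are non-negative on $\mathcal C$ and positive for some plan, $A_0,B_0>0$. Finally, the point in (6) is $v_0+(v_0-v)/(m-1)$, which lies in the affine hull and tends to $v_0$ uniformly in $v$. ∎

Fix $m\ge2$ satisfying (6), with $mA_0,mB_0\ge1$. This completes the graph. For $0<\zeta\le1$, put $A_\zeta=M\zeta/2$ and $B_\zeta=M\zeta^2/2$, and define

$$G_\zeta=N_0+\frac1mE_1(A_\zeta,B_\zeta)+\frac1m\sum_{j=2}^mE_j\Big(\frac{mA_0-A_\zeta}{m-1},\ \frac{mB_0-B_\zeta}{m-1}\Big). \tag{7}$$

This vector is non-negative and vanishes on illegal windows. Its total mass does not depend on $\zeta$. Normalise it to a probability vector $F_\zeta$. The entries of $F_\zeta$ are then fixed rational polynomials in $\zeta$ of degree at most two.

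**Theorem 7.** *Fix $k\ge4$, and let $P$ be the simple random walk constructed above. Then $F_{2^{-\nu}}$ is achievable if and only if the machine does not halt from $(\nu,0)$. In particular, for this one chain, no algorithm decides whether a given rational target lies in $K_k(P)$.*

**Proof.** Put $\zeta=2^{-\nu}$. If the machine does not halt, take the plan $\sigma$ of Lemma 5. By (6), some finite mixture of plans has mean vector $(mv_0-v(\sigma))/(m-1)$. In each round, use $\sigma$ if the root is $r_1$, and otherwise use a fresh draw from this mixture. The rounds are i.i.d., and by (5) their expected count vector is $G_\zeta$. The renewal-reward theorem shows that $F_\zeta$ is achieved.

If the machine halts, take $\eta$ from Lemma 5. Let $w_0=(o,a_1,\ldots,a_{k-2},r_1)$, and let $w_{\rm fast}$ be its reversal. Let $w_{\rm slow}$ consist of the first $k$ entries of $(r_1,r_1,a_{k-2},a_{k-2},\ldots,a_1,a_1)$. Define

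$$h(w_0)=\eta-M\zeta^2,\qquad h(w_{\rm fast})=4\zeta,\qquad h(w_{\rm slow})=-2, \tag{8}$$

and $h=0$ elsewhere.

The first two windows occur at most once in a round, and after the third the rule leads directly to $o$. So condition (a) of Lemma 3 holds. Condition (b) follows from (3), on conditioning on the root being $r_1$. However,

$$G_\zeta(h)=\frac1m\big(\eta-M\zeta^2+4\zeta A_\zeta-2B_\zeta\big)=\frac\eta m>0.$$

By Lemma 3, $F_\zeta$ is not achievable.

Finally, $m$ and $v_0$ are fixed rational data, so the map $\nu\mapsto F_{2^{-\nu}}$ is computable. ∎

## 8. Transfer to Other Chains.

The graph above was built for its purpose. With longer windows, an ordinary chain can simulate it.

**Theorem 8.** *Let $P$ be a finite irreducible chain with rational transition probabilities, such that $p(x,x)=0$ and $p(x,y)<1$ for all $x,y$. Then for each sufficiently large $k$, no algorithm decides whether a given rational target lies in $K_k(P)$.*

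**Proof.** Let $\Gamma$ be the graph of Theorem 7 for windows of length four. We call its vertices *nodes*, and reserve *pages* for $P$.

*Step 1: A program that simulates $\Gamma$.* Choose a page $e$ and two closed paths $C_0,C_1$ from $e$ whose first steps reach different pages $e_0,e_1$. By concatenating copies of $C_0C_1$ and $C_1C_0$, assign distinct closed paths of one common length to the links of $\Gamma$. Call these *codewords*. We use four routines, each starting and ending at $e$.

- A *wiggle* goes forward and then back.
- To *draw* one of $D$ links, make $D$ wiggles. If exactly one visits $e_0$, output its index, and otherwise start again. The output is uniform, as in the method of von Neumann (1951).
- To *write* a link, obtain each successive page of its codeword by going forward, going back and retrying when necessary.
- To *erase* a named link, go back along its codeword.

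A legal round on $\Gamma$ is simulated by one *episode* per move. These are followed by one *clean-up episode* for each link that the round leaves on the stack, from the top down. An episode has three parts.

1. The program makes three wiggles, remembering only a *context*. This is the last three nodes of the round, or all of them if there are fewer. In clean-up, it is the top node together with a flag.

2. The user picks a move allowed by the rule. For a forward move, the program draws and writes a link. For a back move, or in clean-up, she names a link into the current node, which should be the top link, and the program erases it. For a pause, nothing is done.

3. The program makes a closing wiggle, remembering only the *type* $\omega$ of the episode, namely its context together with the node reached.

The type determines the next context. After the round and its clean-up, the program returns to its initial state $\xi_0$.

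This program has finitely many states. Each state is attached to a page, and prescribes either a forward move or a back move to a specified page. The state and the page reached determine the permitted next states.

*Step 2: Making the states visible.* Let $L=\lfloor(k-2)/4\rfloor$, and take $k$ so large that $L$ is at least the number of states. Give the states distinct codes $\kappa(\xi)\in\{L+1,\ldots,2L\}$. To execute $\xi$, pause $\kappa(\xi)-1$ times and then make its move.

Since $P$ has no self-loops, every forward or back move changes the page. Call a maximal run of equal pages, together with the move that ends it, a *step*. A step *announces* $\xi$ if its run has length $\kappa(\xi)$.

A window starting just before a run displays that run, the next run and the following page, unless one of the runs is visibly longer than $2L$. We use these windows to count announcements. Note also that three wiggles take at least $6(L+1)>k$ units of time.

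*Step 3: The target.* Let $W_\omega$ be the expected count vector of windows beginning in an episode, given that its type is $\omega$. These windows end no later than the opening wiggles of the next episode. So $W_\omega$ depends only on $\omega$. It is rational, since the routines are finite absorbing chains with rational transitions.

For a vector $G$ indexed by four-node windows, define linear functions $n_\omega(G)$ as follows. A type outside clean-up is a word of at most four nodes, and $n_\omega(G)$ is the sum of $G$ over the windows beginning with that word. For the clean-up type that erases a given link, $n_\omega(G)$ is the total for the types that write that link, minus the total for the other types that erase it. Put

$$\Phi(G)=\sum_\omega n_\omega(G)W_\omega .$$

For every $G$, the vector $\Phi(G)$ has three properties.

(a) It vanishes on windows that display a departure from the program.

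(b) It gives equal total weight to announcements of forward states and of back states, since writing and erasing balance by construction.

(c) It gives weight $n_\omega(G)$ to announcements of the first closing state of type $\omega$.

Let $\zeta=2^{-\nu}$. If the machine does not halt, simulate the strategy of Theorem 7. The simulated rounds are i.i.d. with expected count vector $\Phi(G_\zeta)$. So this vector is non-negative and non-zero, and its normalisation is achievable.

It remains to show that these conclusions cannot all hold if the machine halts. Suppose they do, and take a strategy achieving the normalisation.

*Step 4: The user must follow the program.* Call a step *faulty* unless it announces a state at that state's page, makes exactly the prescribed move, and is followed by the announcement of a permitted next state. We claim that the expected number of faulty steps by time $n$ is $o(n)$.

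For faults visible in a window, this follows from (a). Two kinds of fault may be invisible, since $P$ need not be oriented.

The first is a forward move made in a back state. It misses the prescribed page with probability at least $1-\max p(x,y)>0$, and is then visible. So these faults have expected number $o(n)$.

The second is a back move made in a forward state. Let $J$ count these. By (b) and the preceding estimates, the expected number of forward moves minus the expected number of back moves is $-2\,\mathbf EJ+o(n)$. This difference is non-negative, because the stack cannot shrink below its initial height. Hence $\mathbf EJ=o(n)$, proving the claim.

*Step 5: The contradiction.* Cut the trajectory into rounds at the announcements of $\xi_0$. With $h$ as in (8), score $h(\omega)$ at each announcement of the first closing state of a type $\omega\in\{w_0,w_{\rm fast},w_{\rm slow}\}$. As in Theorem 7, a fault-free stretch within a round scores each type at most once.

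Copy a round until the user first departs from the program or names a wrong top link, and complete the copy correctly. Naming a wrong link forces a fault during the erasure, since the codewords are distinct and have equal length. The copy simulates a legal strategy on $\Gamma$, because every draw is uniform given the past when it begins. Its conditional expected score is therefore at most $0$.

The comparison in the proof of Lemma 3 now applies, with faults in place of violations. It shows that the expected score by time $n$ is at most $o(n)$. By (c), however, the limiting score per unit time is a positive multiple of $G_\zeta(h)=\eta/m>0$. This is a contradiction. ∎

## 9. Approximate Solutions.

Our last result shows that the requirement of exactness cannot be dropped.

Let $K_k^T(P)\subseteq K_k(P)$ be the set of targets achievable, from a fixed starting page, when the browser retains at most $T$ stack entries and discards the oldest on overflow. The retained stack and the last $k$ pages form a finite Markov decision process. For such a process, the limit points of the expected state-action frequencies form the convex hull of those given by the deterministic stationary policies (Derman, 1970, Chapter 7). So $K_k^T(P)$ is a polytope, computable when $P$ is rational.

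Let $H$ be the largest expected hitting time of $P$.

**Theorem 9.** *For $k\ge2$, every point of $K_k(P)$ is within $2(k+H)/T$ of $K_k^T(P)$. Hence, for rational $P$ and $F$, the distance from $F$ to $K_k(P)$ can be computed to any prescribed accuracy.*

**Proof.** We may assume $T>k+H$. Run a strategy achieving $F\in K_k(P)$ for $n$ moves. The stack entries it creates form a tree, in which the parent of an entry is the one beneath it.

As in the shifting method of Baker (1994), we cut this tree at every $T$-th level. Choose the residue of these levels so that the expected number of moves across cuts is at most $n/T$. The tree falls into pieces of at most $T$ levels each, and the expected number of pieces is at most $1+n/T$. Number the pieces in order of creation.

A user with the bounded browser now performs the following cycle. For each $i=1,\ldots,n+1$, she privately simulates a fresh copy of the $n$-move run. If its $i$-th piece is created, she goes forward until she reaches the page at the root of that piece. She then makes the moves within that piece for real, feeding their outcomes to the simulation, and only simulates all other moves.

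The real stack stays in step with the simulation, because the simulation can re-enter a piece only at the entry where it left. Each copy has the law of the original run. She ends the cycle by going forward to her starting page. Repeating the cycle achieves some $F'\in K_k^T(P)$.

The mean length of a cycle is at most $\tau=n+H(2+n/T)$. Let $a$ be the expected window count vector of the original run. Let $c\le a$ count only the windows containing no move across a cut. The mass of $a-c$ is at most $kn/T$, and the expected window counts of a cycle are at least $c$.

Thus both $F'$ and $a/n$ dominate $c/\tau$, whose mass is at least $1-(k+H)/T-o(1)$. Since $a/n\to F$, letting $n\to\infty$ proves the bound. The distance to a rational polytope is computable by linear programming, which gives the last claim. ∎

**Remark.** Since $K_k(P)$ is closed, Theorem 9 gives a finite certificate for every unachievable rational target of a rational chain. The membership problems in Theorems 7 and 8 are therefore $\Pi^0_1$-complete, that is, exactly as hard as non-halting.

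## 10. Summary and Extensions.

We asked how far the result of Feuerverger and Rosenthal extends from single pages to strings of pages. It extends to pairs, with a linear criterion. For triples, no semialgebraic criterion exists in general. From strings of length four onwards, no computable criterion exists, even for a fixed simple random walk, although every target can be tested approximately.

We have not determined whether achievability is decidable for triples. Our construction also relies on pauses that leave the stack unchanged, and it would be interesting to know what happens when pausing is forbidden. Finally, the window length in Theorem 8 is large, and we do not know the smallest length for which the problem is undecidable on a triangle.
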